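# Trend Estimates in Time Series: a Coupling Proof for the Sieve Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the consistency theorems of Bühlmann (1996) for the sieve bootstrap in time series with a deterministic trend. The noise is a causal AR(∞) process with $\sum_j j^{1/2}|\phi_j|<\infty$ and i.i.d. innovations with four moments. It is fitted by a Yule-Walker autoregression of order $p\to\infty$. If $p^2/n\to0$ and the average squared error of the pilot trend is $o_P(1/p)$, the bootstrap noise can be coupled with a copy of the true noise so that all weighted sums are close in mean square. The bootstrap then inherits the limit laws of the original estimates.

We treat least squares under Grenander conditions with uniformly negligible regressors. We also treat kernel smoothers whose pilot bandwidth satisfies $p\tilde h^4\to0$, either at design points or with a kernel of bounded variation. These three provisos are missing from the original statements, and we show by examples that the statements are false without them. The remaining conditions on $p$ and on the noise are weaker than the original ones.

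**Key words and phrases.** AR(∞), coupling, kernel smoothing, linear regression, Mallows metric, oversmoothing, Yule-Walker estimate.

**Short title:** Coupling for the Sieve Bootstrap

## 1 Introduction

Suppose that we observe $Y_t=s(t)+Z_t$, a deterministic trend plus stationary noise, and want the distribution of an estimate of $s$. The sieve bootstrap subtracts a pilot trend, fits a long autoregression to what is left and resamples the fitted innovations, cf. Bühlmann (1997) for the stationary case. Bühlmann (1996), called B96 below, establishes its validity in three theorems: for least squares at a point, for least squares on a compact set, and for kernel smoothers. The journal version is Bühlmann (1998), and Friedrich and Lin (2024) extend the method to time-varying regression coefficients. Our remarks on hypotheses refer to B96 only.

The proof in B96 starts from uniform almost sure rates for sample autocovariances (Hannan and Kavalieris, 1986). It continues with bounds for inverse Toeplitz matrices in the maximum norm, Baxter's inequality, and weighted estimates for the moving average coefficients of the fitted model. It then proves central limit theorems for the bootstrap process, in the kernel case by truncation and blocking. Baxter's inequality and weighted moving average estimates also underlie the general stationary theory of Kreiss, Paparoditis and Politis (2011).

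None of these tools is used here. We measure the error of the sample autocovariances in the Euclidean norm. One subtraction of the Yule-Walker equations then shows that the fitted transfer function converges uniformly, and Parseval's identity turns this into a coupling which serves all linear statistics at once. The only central limit theorem we need is Lyapunov's, applied to the true innovations.

Several ingredients have a history. Proving bootstrap consistency by coupling in the Mallows metric is due to Bickel and Freedman (1981) and, for regression with independent errors, to Freedman (1981). Kreiss and Franke (1992) use this metric for ARMA models. The treatment of long autoregressions through eigenvalue bounds goes back to Berk (1974), and oversmoothing of the pilot is taken from Härdle and Marron (1991). Our contribution is the treatment of the estimated trend in Lemma A.1, and the reduction of all three theorems to one inequality.

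The theorems of B96 cannot be proved exactly as printed, because they fail in some cases that their hypotheses allow. Three provisos are needed.

1. Regressors which change with $n$ must be negligible at every time point, not only at the last.
2. The kernel needs some regularity away from the design points. Bounded variation suffices.
3. The pilot bandwidth must satisfy $p\tilde h^4\to0$. This follows from the hypotheses of B96 whenever $\tilde h=O(n^{-1/17})$, and so holds for the rate $n^{-1/9}$ recommended there.

The third condition has a counterpart for the autoregressive wild bootstrap in Friedrich, Smeekes and Urbain (2020, Assumption 8). Subject to these provisos we obtain the three theorems, with $p=o(n^{1/2})$ in place of $p=o((n/\log n)^{1/4})$.

Section 2 sets up the procedure and states the coupling theorem. Section 3 states the three consistency theorems, numbered as in B96. Section 4 contains the counterexamples and section 5 a short discussion. The proofs are collected in the appendix.

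## 2 The model and the resampling procedure

Let $Y_t=s(t)+Z_t$, where $\{Z_t\}$ is the stationary solution of

$$\sum_{j=0}^\infty\phi_jZ_{t-j}=\varepsilon_t,\qquad \phi_0=1. \tag{2.1}$$

**(A1)** The $\varepsilon_t$ are i.i.d. with law $F$, mean zero, variance $\sigma^2>0$ and $E\varepsilon_t^4<\infty$.

**(A2)** $\Phi(z)=\sum_j\phi_jz^j$ has no zero in $|z|\le1$, and $\sum_jj^{1/2}|\phi_j|<\infty$.

B96 assumes $\sum_j j^r|\phi_j|<\infty$ for an integer $r\ge1$, which is stronger. By Wiener's lemma, the reciprocal of an absolutely summable power series without zeros in the closed unit disc is again absolutely summable. Thus $\Psi=1/\Phi=\sum_{j\ge0}\psi_jz^j$ has $\|\psi\|_1<\infty$ and $Z_t=\sum_j\psi_j\varepsilon_{t-j}$. The autocovariances $R(k)$ are absolutely summable. Here $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are the usual sequence norms.

Let $\zeta_t$ be i.i.d. with mean zero, $A(z)=\sum_{j\ge0} a_jz^j$ absolutely summable, and $w$ finitely supported. Parseval's identity gives

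$$E\Big(\sum_tw_t\sum_ja_j\zeta_{t-j}\Big)^2=\frac{E\zeta_0^2}{2\pi}\int_{-\pi}^{\pi}\Big|\sum_tw_te^{it\lambda}\Big|^2|A(e^{-i\lambda})|^2d\lambda\le E\zeta_0^2\,\max_{|z|=1}|A(z)|^2\,\|w\|_2^2. \tag{2.2}$$

Since $\Psi$ is bounded and bounded away from zero, there are constants $0<c_-\le c_+<\infty$ with

$$c_-\|w\|_2^2\le \operatorname{Var}\Big(\sum_tw_tZ_t\Big)\le c_+\|w\|_2^2. \tag{2.3}$$

### 2.1 The bootstrap scheme

We observe $Y_1,\dots,Y_n$. Let $I\subseteq\{1,\dots,n\}$ be a nonrandom block of $N$ consecutive time points, and $p=p(n)$ a nonrandom order.

*Step 1:* From a pilot estimate $\tilde s$, obtain $\hat Z_t=Y_t-\tilde s(t)$ for $t\in I$.

*Step 2:* Estimate $\hat\phi_1,\dots,\hat\phi_p$, and put $\hat\phi_0=1$ and $\hat\phi_j=0$ for $j>p$. Let $\hat\varepsilon_t=\sum_{j=0}^p\hat\phi_j\hat Z_{t-j}$ whenever $t,t-p\in I$.

*Step 3:* Draw $\varepsilon_t^*$, $t\in\mathbb Z$, independently from $\hat F$, the empirical law of the $\hat\varepsilon_t$ after subtraction of their mean.

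*Step 4:* Let $\{Z_t^*\}$ be the stationary solution of $\sum_j\hat\phi_jZ^*_{t-j}=\varepsilon_t^*$. Put $Y_t^*=\tilde s(t)+Z_t^*$ for $t=1,\dots,n$.

A starred estimate is the same estimate computed from $Y^*$. The symbols $P^*$ and $E^*$ are conditional on the data.

**(A3)** With $\hat R(k)=N^{-1}\sum_{t,\,t+|k|\in I}\hat Z_t\hat Z_{t+|k|}$, the coefficients in step 2 solve

$$\sum_{j=0}^p\hat\phi_j\hat R(i-j)=0,\qquad i=1,\dots,p. \tag{2.4}$$

### 2.2 A coupling for the noise

The pilot may depend on the data in any way. It enters only through

$$b_n=N^{-1}\sum_{t\in I}(\tilde s(t)-s(t))^2 .$$

**Theorem 2.1** *Assume (A1)-(A3), $p\to\infty$, $p^2/N\to0$ and $pb_n=o_P(1)$. With probability tending to one, the scheme is well defined and the following holds. Given the data, $\{Z_t^*\}$ can be constructed jointly with a process $\{Z_t^\circ\}$ whose conditional law is the law of $\{Z_t\}$, such that for all finitely supported $w$,*

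$$E^*\Big(\sum_tw_t(Z_t^*-Z_t^\circ)\Big)^2\le\eta_n^2\,\|w\|_2^2. \tag{2.5}$$

*Here $\eta_n=o_P(1)$ does not depend on $w$.*

## 3 Bootstrapping trend estimates

### 3.1 Linear regression predictors

Let $s(x)=\sum_{j=1}^J\beta_jg_{j;n}(x)$ with $J$ fixed. Let $\hat\beta$ and $\hat s$ be the least squares estimates, and take $\tilde s=\hat s$ and $I=\{1,\dots,n\}$. We write

$$d_j(n)^2=\sum_{t=1}^ng_{j;n}(t)^2,\qquad D=\operatorname{diag}(d_j(n)),\qquad \mathbf g_n=(g_{1;n},\dots,g_{J;n})^\top .$$

The normalized design $X$ is the $n\times J$ matrix with entries $X_{tj}=g_{j;n}(t)/d_j(n)$.

**(R1)** $\max_{t,j}|X_{tj}|\to0$. For each $k\ge0$, $\sum_{t=1}^{n-k}X_{ti}X_{t+k,j}\to\rho_{ij}(k)$, and $\rho(0)$ is nonsingular. Moreover $\mathbf g_n(x)\to\mathbf g(x)$ for every $x$.

These are the Grenander conditions in the form suited to triangular arrays. For regressors which do not depend on $n$ they follow from the conditions in B96, since $d_j(n)\to\infty$ and $g_j(n)/d_j(n)\to0$ make all the terms uniformly negligible. For other regressors see section 4.1. The lags $k\ge1$ are used only to ensure that the limit $\Sigma$ in Theorem 3.2 exists.

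**Theorem 3.1** *Assume (A1)-(A3), (R1), $p\to\infty$ and $p=o(n^{1/2})$. Let $x\in\mathbb R$ satisfy $\mathbf g_n(x)\ne0$ for large $n$, and put $a(n;x)=\operatorname{Var}(\hat s(x))^{-1/2}$. Then $a(n;x)(\hat s(x)-s(x))\xrightarrow{d}\mathcal N(0,1)$ and*

$$\sup_y\big|P^*[a(n;x)(\hat s^*(x)-\hat s(x))\le y]-P[a(n;x)(\hat s(x)-s(x))\le y]\big|=o_P(1).$$

If $\mathbf g_n(x)=0$, then $s(x)=\hat s(x)=\hat s^*(x)=0$. No nondegenerate limit is then possible, and the bootstrap is exact. The supremum above does not depend on the scale, so the second assertion holds for every $x$ and every positive normalization.

For simultaneous statements let $\mathcal K\subset\mathbb R$ be compact.

**(R2)** For some $\gamma>0$ and $C<\infty$, $|g_{j;n}(x)-g_{j;n}(y)|\le C|x-y|^\gamma$ for all $j,n$ and $x,y\in\mathcal K$.

Define

$$W_n(x)=\mathbf g_n(x)^\top D(\hat\beta-\beta),\qquad W_n^*(x)=\mathbf g_n(x)^\top D(\hat\beta^*-\hat\beta).$$

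B96 identifies $W_n(x)$ with a multiple $a(n;x)(\hat s(x)-s(x))$. This is correct when the $d_j(n)$ agree but not in general, so we cover both readings. The symbol $\Rightarrow$ denotes weak convergence in $\mathcal C(\mathcal K)$ with the supremum norm. For conditional laws, "in probability" refers to the bounded Lipschitz distance.

**Theorem 3.2** *Assume (A1)-(A3), (R1)-(R2), $p\to\infty$ and $p=o(n^{1/2})$.*

*(i) The limit $\Sigma=\lim\operatorname{Cov}(D\hat\beta)$ exists and is positive definite. Let $G$ be the continuous centered Gaussian process with covariance $\mathbf g(x)^\top\Sigma\,\mathbf g(y)$. Then $W_n\Rightarrow G$, and $W_n^*\Rightarrow G$ in probability.*

*(ii) If $a(n;\cdot)$ is nonrandom and $a(n;\cdot)(\hat s-s)$ converges weakly in $\mathcal C(\mathcal K)$, then $a(n;\cdot)(\hat s^*-\hat s)$ has the same limit in probability.*

### 3.2 Kernel smoothers

Now let $s(t)=m(t/n)$ and

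$$\hat m(x)=\sum_{t=1}^nw_t(x)Y_t,\qquad w_t(x)=K\Big(\frac{x-t/n}{h}\Big)\Big/\sum_{l=1}^nK\Big(\frac{x-l/n}{h}\Big).$$

The pilot $\tilde m$ is the same smoother with bandwidth $\tilde h$. The autoregression is fitted on $I=\{[\delta n]+1,\dots,[(1-\delta)n]\}$ for a fixed $0<\delta<1/2$. The following is the assumption of B96.

**(K)** The function $m$ is twice continuously differentiable on $(0,1)$, with $m,m',m''$ bounded. The kernel $K$ is a symmetric, bounded, piecewise continuous probability density with compact support. The bandwidths satisfy $h\sim cn^{-1/5}$ with $c>0$, $\tilde h\to0$ and $\tilde h/h\to\infty$.

Put $\mu_2=\int u^2K(u)du$ and

$$B(x)=\tfrac12c^{5/2}\mu_2\,m''(x),\qquad \sigma_{as}^2=\sum_kR(k)\int K^2 .$$

Here $\sum_kR(k)=\sigma^2\Psi(1)^2>0$, while $B(x)$ has the sign of $m''(x)$.

**Theorem 3.3** *Assume (A1)-(A3), (K), $p\to\infty$ and $p=o(\min\{n^{1/2},\tilde h^{-4}\})$. Let $x_n\to x\in(0,1)$. Suppose either that $K$ has bounded variation (so that $x_n=x$ is allowed), or that every $nx_n$ is an integer. Then*

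$$\sqrt{nh}\,(\hat m(x_n)-m(x_n))\xrightarrow{d}\mathcal N(B(x),\sigma_{as}^2)$$

*and*

$$\sup_y\big|P^*[\sqrt{nh}(\hat m^*(x_n)-\tilde m(x_n))\le y]-P[\sqrt{nh}(\hat m(x_n)-m(x_n))\le y]\big|=o_P(1).$$

B96 requires $p=o(\min\{(n/\log n)^{1/4},(n\tilde h)^{1/4}\})$. This gives $p\tilde h^4=o(n^{1/4}\tilde h^{17/4})$, and hence our condition when $\tilde h=O(n^{-1/17})$. For $\tilde h\asymp n^{-1/9}$ the admissible range grows from $p=o(n^{2/9})$ to $p=o(n^{4/9})$.

## 4 Why the provisos are needed

Nothing in this section is used to prove the theorems.

### 4.1 Regressors which change with the sample size

B96 asks for $g_{j;n}(t)/d_j(n)\to0$ only at $t=n$. Take $J=1$ and

$$g_{1;n}(x)=1+n\max\{0,1-|x-[n/2]|\},$$

and let $Z_t=\varepsilon_t$ be independent symmetric signs. Then $d_1(n)\sim n$ and $g_{1;n}\to1$, with $\rho(0)=1$ and $\rho(k)=0$ for $k\geq1$. All the printed conditions hold. But $n(\hat\beta-\beta)=Z_{[n/2]}+o_P(1)$, so no normalization gives a nondegenerate normal limit.

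### 4.2 Rough kernels

**Proposition 4.1** *Let $m(y)=y$, $x=1/3$ and $h=n^{-1/5}$, and assume (A1)-(A2). There is a continuous kernel satisfying (K) for which $\sqrt{nh}(\hat m(x)-m(x))$ is not tight.*

### 4.3 Strong oversmoothing

The proof in B96 bounds $b_n$ by the variance of the pilot and leaves out its squared bias. Under oversmoothing the squared bias is typically the larger term. A long autoregression can mistake this bias for dependence.

**Proposition 4.2** *Let $Z_t=\varepsilon_t$ be i.i.d. $\mathcal N(0,1)$, $m(y)=y^2$, $K=\frac12 1_{[-1,1]}$, and*

$$h=n^{-1/5},\qquad \tilde h=n^{-1/20},\qquad p=[9n^{1/5}].$$

*All hypotheses of Theorem 3.3 in B96 hold. For $0<x<1$, $\sqrt{nh}(\hat m(x)-m(x))$ converges in law to $\mathcal N(1/3,1/2)$, whereas the conditional law of $\sqrt{nh}(\hat m^*(x)-\tilde m(x))$ converges in probability to $\mathcal N(1/3,2)$.*

In this example $p\tilde h^4\to9$. So $o(\tilde h^{-4})$ in Theorem 3.3 cannot be replaced even by $O(\tilde h^{-4})$.

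## 5 Summary and discussion

For linear trend estimates, the sieve bootstrap has to get two things right about the noise: the transfer function in the supremum norm, and the innovation law in the Mallows metric. Under (A1)-(A3) both follow from $p\to\infty$, $p^2/N\to0$ and $pb_n=o_P(1)$. A particular estimator then requires only a bound on $b_n$, a look at its weights and, if it is biased, a calculation of its centering.

Like the theorems of B96, our results concern first order consistency with a nonrandom order $p$. They do not cover higher order accuracy, or kernel confidence bands over a whole interval.

## Appendix

For the first two lemmas we relabel $I$ as $\{1,\dots,N\}$. Let $z_t=Z_t$ and $e_t=s(t)-\tilde s(t)$ on $I$, and let both be zero elsewhere. Write $\langle u,v\rangle=N^{-1}\sum_{t\in\mathbb Z}u_tv_t$, and let $L$ be the shift, which is an isometry. Then

$$\hat R(k)=\langle z+e,L^k(z+e)\rangle,\qquad \langle e,e\rangle=b_n .$$

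We also put $\bar R(k)=\langle z,L^kz\rangle$.

**Lemma A.1** *Under the assumptions of Theorem 2.1,*

$$\Delta_n:=\Big(\sum_{|k|\le p}(\hat R(k)-R(k))^2\Big)^{1/2}=o_P(p^{-1/2}).$$

**Proof:** Let $\kappa_4=E\varepsilon_t^4-3\sigma^4$, and $\psi_j=0$ for $j<0$. Expanding the products gives

$$\operatorname{Cov}(Z_0Z_k,Z_tZ_{t+k})=R(t)^2+R(t+k)R(t-k)+\kappa_4\sum_i\psi_i\psi_{i+k}\psi_{i+t}\psi_{i+t+k}.$$

By Cauchy-Schwarz, the absolute values sum over $t$ to at most $2\|R\|_2^2+|\kappa_4|\,\|\psi\|_2^4$. So $\operatorname{Var}\bar R(k)=O(1/N)$ uniformly in $k$. For $|k|\le p$ the bias of $\bar R(k)$ is at most $pR(0)/N=o(N^{-1/2})$. Hence

$$\sum_{|k|\le p}(\bar R(k)-R(k))^2=O_P(p/N)=o_P(1/p). \tag{A.1}$$

In particular $\sum_{|k|\le p}|\bar R(k)|\le\|R\|_1+o_P(1)$.

Next, for $0\le k\le p$,

$$\hat R(k)-\bar R(k)=\langle e,L^kz\rangle+\langle e,L^{-k}z\rangle+\langle e,L^ke\rangle .$$

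For any vectors $u_0,\dots,u_p$, the sum $\sum_k\langle e,u_k\rangle^2$ is at most $\langle e,e\rangle$ times the largest eigenvalue of their Gram matrix. Both $u_k=L^kz$ and $u_k=L^{-k}z$ have Gram matrix $[\bar R(i-j)]_{i,j=0}^p$. Its eigenvalues are bounded by its largest absolute row sum, which is $O_P(1)$. Since also $|\langle e,L^ke\rangle|\le b_n$, we get

$$\sum_{|k|\le p}(\hat R(k)-\bar R(k))^2=O_P(1)\,(b_n+pb_n^2)=o_P(1/p).$$

Together with (A.1) this is the assertion. □

The Mallows distance $d(F_1,F_2)$ is the infimum of $(E(U-V)^2)^{1/2}$ over pairs with $U\sim F_1$ and $V\sim F_2$. We use three facts from Bickel and Freedman (1981, section 8). It is a metric on the laws with finite variance. The infimum is attained by the quantile coupling. The empirical law of an i.i.d. sample from such a law converges to it in $d$ almost surely.

**Lemma A.2** *Under the assumptions of Theorem 2.1, $\|\hat\phi-\phi\|_1=o_P(1)$ and $d(\hat F,F)=o_P(1)$.*

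**Proof:** Let $\tau_p=\sum_{j>p}|\phi_j|$, which is $o(p^{-1/2})$ by (A2). For $i\ge1$ we have $\sum_{j\ge0}\phi_jR(i-j)=E\varepsilon_tZ_{t-i}=0$. With (2.4) this gives, for $i=1,\dots,p$,

$$\sum_{j=1}^p\hat R(i-j)(\hat\phi_j-\phi_j)=-\sum_{j=0}^p\phi_j(\hat R-R)(i-j)+\sum_{j>p}\phi_jR(i-j).$$

As a vector indexed by $i$, the right side has Euclidean norm at most $\|\phi\|_1\Delta_n+\tau_p\|R\|_2=o_P(p^{-1/2})$. By (2.3) and the row sum bound, the matrix $[\hat R(i-j)]_{i,j=1}^p$ has smallest eigenvalue at least $c_--\sqrt{2p+1}\,\Delta_n=c_--o_P(1)$. So, with probability tending to one, (2.4) has a unique solution, and

$$\|\hat\phi-\phi\|_1\le p^{1/2}\Big(\sum_{j=1}^p(\hat\phi_j-\phi_j)^2\Big)^{1/2}+\tau_p=o_P(1).$$

For $p<t\le N$,

$$\hat\varepsilon_t-\varepsilon_t=\sum_{j=0}^p\hat\phi_je_{t-j}+\sum_{j=1}^p(\hat\phi_j-\phi_j)Z_{t-j}-\sum_{j>p}\phi_jZ_{t-j}.$$

Let $r_n$ be the root mean square of the left side over these $t$. By Minkowski's inequality,

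$$r_n\le\Big(\frac N{N-p}\Big)^{1/2}\Big(\|\hat\phi\|_1b_n^{1/2}+\|\hat\phi-\phi\|_1\bar R(0)^{1/2}\Big)+O_P(\tau_p)=o_P(1).$$

Let $F_N$ and $\bar\varepsilon$ be the empirical law and the mean of $\varepsilon_{p+1},\dots,\varepsilon_N$. The mean of the $\hat\varepsilon_t$ is at most $r_n+|\bar\varepsilon|$ in absolute value. Pairing terms with equal index therefore gives

$$d(\hat F,F)\le2r_n+|\bar\varepsilon|+d(F_N,F)=o_P(1). \tag{A.2}$$

□

**Proof of Theorem 2.1.** By Lemma A.2, $\hat\Phi(z)=\sum_j\hat\phi_jz^j$ converges to $\Phi$ uniformly on $|z|\le1$, in probability. So with probability tending to one it has no zero there, and $\hat\Psi=1/\hat\Phi=\sum_j\hat\psi_jz^j$ converges uniformly to $\Psi$.

Given the data, let $(\varepsilon_t^*,\varepsilon_t^\circ)$ be i.i.d. pairs from the quantile coupling of $\hat F$ and $F$. Put $Z_t^\circ=\sum_j\psi_j\varepsilon^\circ_{t-j}$. Then

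$$Z_t^*-Z_t^\circ=\sum_j\hat\psi_j(\varepsilon^*_{t-j}-\varepsilon^\circ_{t-j})+\sum_j(\hat\psi_j-\psi_j)\varepsilon^\circ_{t-j}.$$

Each sum is a filter applied to a centered i.i.d. sequence. Applying (2.2) to each gives (2.5) with

$$\eta_n=d(\hat F,F)\max_{|z|=1}|\hat\Psi(z)|+\sigma\max_{|z|=1}|\hat\Psi(z)-\Psi(z)|=o_P(1).\qquad\square$$

For nonrandom weights $w$, which may depend on $n$, write $T_n=\sum_tw_tZ_t$ and $T_n^*=\sum_tw_tZ_t^*$. We have

$$\operatorname{Var}T_n=\sum_kR(k)\sum_tw_tw_{t+k}. \tag{A.3}$$

If $\|w\|_2=O(1)$ and the inner sums converge for each $k$, dominated convergence lets us pass to the limit term by term.

**Lemma A.3** *Assume (A1)-(A2), $\|w\|_2=O(1)$, $\|w\|_\infty\to0$ and $\operatorname{Var}T_n\to v>0$. Then $T_n\xrightarrow{d}\mathcal N(0,v)$. Under the assumptions of Theorem 2.1, the conditional distribution function of $T_n^*$ converges uniformly to that of $\mathcal N(0,v)$, in probability.*

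**Proof:** We have $T_n=\sum_ic_i\varepsilon_i$ with $c_i=\sum_j\psi_jw_{i+j}$. Here $\sigma^2\|c\|_2^2\to v$ and $\|c\|_\infty\le\|\psi\|_1\|w\|_\infty\to0$, so $\sum_ic_i^4\to0$. After discarding a tail of variance at most $1/n$, Lyapunov's theorem gives the first claim. The distribution functions converge uniformly because the limit is continuous.

For $\kappa>0$ and all $y$, (2.5) and Chebyshev's inequality give

$$P[T_n\le y-\kappa]-\frac{\eta_n^2\|w\|_2^2}{\kappa^2}\le P^*[T_n^*\le y]\le P[T_n\le y+\kappa]+\frac{\eta_n^2\|w\|_2^2}{\kappa^2}.$$

Let $n\to\infty$ and then $\kappa\to0$. □

**Proof of Theorem 3.1.** The vector $(\hat s(t)-s(t))_{t\le n}$ is the orthogonal projection of $Z=(Z_1,\dots,Z_n)^\top$ on a fixed space of dimension $J$. Applying (2.3) to an orthonormal basis gives $Eb_n\le c_+J/n$. So Theorem 2.1 applies.

Let $H_n=X^\top X$, which converges to $\rho(0)$. Then

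$$\xi_n:=D(\hat\beta-\beta)=H_n^{-1}X^\top Z,\qquad \xi_n^*:=D(\hat\beta^*-\hat\beta)=H_n^{-1}X^\top Z^* .$$

For $u\in\mathbb R^J\setminus\{0\}$, both $u^\top\xi_n$ and $u^\top\xi_n^*$ are weighted sums with weights $w=XH_n^{-1}u$. By (R1), uniformly in $u$,

$$\|w\|_2^2=u^\top H_n^{-1}u\asymp\|u\|_2^2,\qquad \|w\|_\infty=o(\|u\|_2). \tag{A.4}$$

Take $u=a(n;x)D^{-1}\mathbf g_n(x)$. The two sums are then the two statistics in the theorem, and $\operatorname{Var}T_n=1$. By (2.3) and (A.4), $\|w\|_2=O(1)$ and $\|w\|_\infty\to0$. Lemma A.3 gives both assertions. □

**Proof of Theorem 3.2.** For fixed $u\neq0$ and $k\ge0$, the weights in (A.4) satisfy

$$\sum_tw_tw_{t+k}\to u^\top\rho(0)^{-1}\rho(k)\rho(0)^{-1}u .$$

By (A.3), $\operatorname{Var}(u^\top\xi_n)$ converges, and by (2.3) and (A.4) its limit is positive. So $\Sigma$ exists and is positive definite. Lemma A.3 and the Cramér-Wold device give $\xi_n\xrightarrow{d}\xi\sim\mathcal N(0,\Sigma)$.

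Let $\xi_n^\circ=H_n^{-1}X^\top Z^\circ$, whose conditional law is the law of $\xi_n$. If $q_n:\mathcal K\to\mathbb R^J$ are nonrandom, continuous and uniformly bounded, (2.5) applied to each coordinate yields

$$E^*\sup_{x\in\mathcal K}|q_n(x)^\top(\xi_n^*-\xi_n^\circ)|^2=O(\eta_n^2). \tag{A.5}$$

So any weak limit of $q_n^\top\xi_n$ is also the limit in probability of $q_n^\top\xi_n^*$.

For (i) take $q_n=\mathbf g_n$. Pointwise convergence and (R2) give $\mathbf g_n\to\mathbf g$ uniformly on $\mathcal K$. Hence $W_n\Rightarrow\mathbf g^\top\xi=G$, and (A.5) applies.

For (ii) take $q_n=a(n;\cdot)D^{-1}\mathbf g_n$. It is continuous for large $n$, because $q_n^\top\xi_n$ is continuous and the support of $\xi_n$ spans $\mathbb R^J$. Suppose that $\|q_n(x_n)\|_2\to\infty$ along a subsequence, for some $x_n\in\mathcal K$. Along a further subsequence the directions of $q_n(x_n)$ converge to a unit vector $u$. Since $u^\top\xi$ is a nondegenerate normal variable, $|q_n(x_n)^\top\xi_n|\to\infty$ in probability, which contradicts tightness. So the $q_n$ are eventually uniformly bounded, and (A.5) applies again. □

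**Proof of Theorem 3.3.** We use Riemann sums over arbitrarily shifted lattices of mesh $\omega\to0$. For a bounded, compactly supported, piecewise continuous function they converge to the integral. For a function of bounded variation the error is at most $\omega$ times the total variation.

Write $w_t=w_t(x_n)$. With $\omega=1/(nh)$ we get, for each fixed $k$,

$$\|w\|_\infty=O\Big(\frac1{nh}\Big),\qquad nh\sum_tw_tw_{t+k}\to\int K^2,\qquad \sum_tw_t(t/n-x_n)^2\sim\mu_2h^2 . \tag{A.6}$$

The middle limit follows by dominated convergence. Indeed, the step functions formed from $K$ on the lattice, and their shifts by $k\omega$, converge to $K$ at each of its continuity points.

*The pilot.* Put

$$v_k=\frac{K(k/(n\tilde h))}{\sum_{l\in\mathbb Z}K(l/(n\tilde h))},\qquad \bar m(y)=\sum_kv_k\,m(y+k/n).$$

For large $n$ and $t/n$ in a compact subset of $(0,1)$, we have $\tilde m(t/n)=\sum_kv_kY_{t+k}$, with mean $\bar m(t/n)$. Uniformly on such a set, $\bar m-m=O(\tilde h^2)$ by the symmetry of $v$, and $\operatorname{Var}\tilde m=O(1/(n\tilde h))$ by (2.3). Since $n\tilde h^5\to\infty$, it follows that $Eb_n=O(\tilde h^4)$. So Theorem 2.1 applies.

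By (A.3) and (A.6), Lemma A.3 holds for the weights $\sqrt{nh}\,w$ with $v=\sigma_{as}^2$. Now

$$\hat m(x_n)-m(x_n)=\sum_tw_tZ_t+\theta_n,\qquad \hat m^*(x_n)-\tilde m(x_n)=\sum_tw_tZ_t^*+\tilde\theta_n,$$

where

$$\theta_n=\sum_tw_tm(t/n)-m(x_n),\qquad \tilde\theta_n=\sum_tw_t\tilde m(t/n)-\tilde m(x_n).$$

It remains to show that $\sqrt{nh}\,\theta_n\to B(x)$, and that $\sqrt{nh}\,\tilde\theta_n\to B(x)$ in probability.

*The centerings.* The $w_t$ are nonnegative and sum to one. By Minkowski's inequality, the standard deviation of $\tilde\theta_n$ is therefore $O((n\tilde h)^{-1/2})=o((nh)^{-1/2})$. So we may replace $\tilde\theta_n$ by its mean, $\sum_tw_t\bar m(t/n)-E\tilde m(x_n)$. We claim that

$$\sum_tw_t(t/n-x_n)=o(h^2),\qquad E\tilde m(x_n)-\bar m(x_n)=o(h^2). \tag{A.7}$$

If $nx_n$ is an integer, both quantities vanish for large $n$. If $K$ has bounded variation, the error bound for $uK(u)$ shows that the first is $h\cdot O(1/(nh))=O(1/n)$. In the second, each term is a ratio of Riemann sums of mesh $1/(n\tilde h)$, for the functions $K(u)m(x_n+\tilde hu)$ and $K(u)$. Each term thus equals $\int K(u)m(x_n+\tilde hu)du+O(1/(n\tilde h))$, and $1/(n\tilde h)=o(h^2)$. This proves (A.7).

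Finally let $q$ be either $m$ or $\bar m$. In both cases $q'(x_n)$ is bounded, and $q''\to m''(x)$ uniformly on the $O(h)$-neighborhood of $x_n$ which carries the weights. Taylor's formula, (A.6) and (A.7) give

$$\sum_tw_tq(t/n)-q(x_n)=\tfrac12\mu_2m''(x)h^2+o(h^2).$$

By the second part of (A.7), both $\theta_n$ and $E\tilde\theta_n$ have this expansion. Since $\sqrt{nh}\,h^2\to c^{5/2}$, the proof is complete. □

**Proof of Proposition 4.1.** Consider $n$ not divisible by 3, and put $u_t=(t/n-1/3)/h$. The numbers $|u_t|$ are distinct and nonzero. On the Banach space of even continuous functions which vanish outside $(-1,1)$, define

$$\Lambda_n(K)=(nh)^{-1}\sum_tu_tK(u_t).$$

Its norm is $(nh)^{-1}\sum_{|u_t|<1}|u_t|$, which tends to 1. By the uniform boundedness principle, $\Lambda_n(K)/h$ is unbounded for some $K$. The same is true for the positive or the negative part of $K$, and we rescale that part to a density.

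For this kernel,

$$\sqrt{nh}\,(E\hat m(x)-m(x))=(1+o(1))\,\Lambda_n(K)/h$$

is unbounded, while $\operatorname{Var}(\sqrt{nh}\,\hat m(x))$ is bounded by (2.3). □

**Proof of Proposition 4.2.** The order is admissible in B96 because $1/5<19/80<1/4$ and $(n\tilde h)^{1/4}=n^{19/80}$. In the proof of Theorem 3.3, neither the limit law of $\hat m$ nor the centering $\tilde\theta_n$ involves $p$. Here $B(x)=1/3$ and $\sigma_{as}^2=1/2$. So it suffices to show that $\sqrt{nh}\sum_tw_tZ_t^*$ has conditional limit $\mathcal N(0,2)$.

The pilot has the constant bias $\theta=\sum_kv_k(k/n)^2\sim\tilde h^2/3$ on $I$, and $p\theta^2\to1$. We have $\hat Z_t=\varepsilon_t-\theta-\sum_kv_k\varepsilon_{t+k}$. The last term has root mean square $O_P(n^{-19/40})$, and by Cauchy-Schwarz it changes the $\hat R(k)$ by at most this order, uniformly in $k$. Without it, $\hat R(k)-1_{[k=0]}-\theta^2$ has second moment $O(1/n)$, uniformly in $|k|\le p$. Therefore

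$$\max_{|k|\le p}|\hat R(k)-1_{[k=0]}-\theta^2|=O_P(n^{-19/40}+(p/n)^{1/2})=o_P(1/p).$$

With $1_{[k=0]}+\theta^2$ in place of $\hat R(k)$, the equations (2.4) are solved by $\hat\phi_1=\dots=\hat\phi_p=-\alpha$, where $\alpha=\theta^2/(1+p\theta^2)$ and $p\alpha\to1/2$. In the actual equations this vector leaves errors which are uniformly $o_P(1/p)$, and the matrix has smallest eigenvalue at least $1-o_P(1)$. As in Lemma A.2, $\sum_{j=1}^p|\hat\phi_j+\alpha|=o_P(1)$. Hence

$$\hat\Phi(1)=\tfrac12+o_P(1),\qquad \min_{|z|\le1}|\hat\Phi(z)|\ge\tfrac12-o_P(1),\qquad \|\hat\phi\|_1=O_P(1).$$

Next,

$$\hat\varepsilon_t-\varepsilon_t=\sum_{j=0}^p\hat\phi_je_{t-j}+\sum_{j=1}^p(\hat\phi_j+\alpha)\varepsilon_{t-j}-\alpha\sum_{j=1}^p\varepsilon_{t-j}.$$

The first two terms have root mean square $o_P(1)$ as in Lemma A.2, and the last has variance $p\alpha^2\to0$. So (A.2) still gives $d(\hat F,F)=o_P(1)$. By the quantile coupling, $\sqrt{nh}\sum_tw_t\varepsilon_t^*$ has conditional limit $\mathcal N(0,1/2)$.

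The recursion in step 4 gives

$$\sum_tw_t\varepsilon_t^*=\hat\Phi(1)\sum_tw_tZ_t^*+\sum_{j=1}^p\hat\phi_j\sum_t(w_{t+j}-w_t)Z_t^* .$$

For the uniform kernel and $j\le p$, we have $\sum_t(w_{t+j}-w_t)^2\le2p\|w\|_\infty^2=o(1/(nh))$. By (2.2), the last term therefore has conditional standard deviation $o_P((nh)^{-1/2})$. Dividing by $\hat\Phi(1)$ multiplies the limiting variance by four, which gives $\mathcal N(0,2)$. □
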